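# Pipelined Gossiping in Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of De Florio and Blondia that pipelined gossiping among $N+1\ge 3$ processors takes $3N$ steps and has efficiency $2/3$. The model is theirs: a crossbar with blocking unit-time transmissions, where, as in their run-tables, the lowest-labelled of several competing senders is served first. The proof shows that the $k$-th message of processor $i$ is transmitted at step $2i+k$. Their formula for the identity permutation is also derived briefly. Finally, when receives may accept any sender, a rearranged pipeline is shown to take $3N-1$ steps for every odd $N\ge5$.

## 1 Introduction

Replicated voters and consensus protocols need each participant to learn a value held by each of the others. This task is called gossiping. De Florio and Blondia [1] studied a family of algorithms for it, whose members differ only in the order in which each processor addresses the others. Their main theorem concerns the cyclic, or *pipelined*, order. With $N+1\ge3$ processors it takes $3N$ steps, during which the processors are busy two thirds of the time, whatever the size of the system.

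The proof in [1, Sect. 5] operates on *run-tables*, which record what each processor does at each step. Entries of the table for $N+1$ are deleted and shifted, and the outcome is argued to be the table for $N$. A recurrence for the size of the table is then obtained by analogy with an earlier proof, and a second recurrence counts the busy entries. Absence of deadlock is reported as an experimental observation. The family is also treated in [2], and the results are restated in [3]. We know of no earlier proof that takes a different route.

Here we write down the step at which each message is transmitted, and check that the algorithm keeps to this timetable. One kind of conflict has to be examined. No tables are transformed, no recurrences are solved, and the same check proves that the run terminates.

The timetable has familiar relatives. Assigning times by a linear function of the indices goes back to Karp, Miller and Winograd [4] and to Lamport's hyperplane method [5]. Letting $i$ and $j$ meet in round $i+j$, modulo the number of processors, is the classical round-robin schedule, used for all-to-all communication by Sanders and Träff [6]. The pattern is also visible in the example tables of [1]. What needs proof is that the blocking processors follow it without consulting a clock. No result of these papers is used below.

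Section 2 fixes the model. Section 3 treats the identity permutation, the other case analyzed exactly in [1]. Section 4 proves the main theorem and depends only on Sect. 2. Section 5 applies the same argument to a conjecture of [1], and Sect. 6 concludes.

## 2 A Formal Model

**Definition 1 (system).** There are $N+1$ processors, labelled $0,\dots,N$, with $N\ge1$. Each has one message to send to each of the others. Time steps are numbered $1,2,\dots$. A transmission occupies its sender and its addressee for one step, and disjoint pairs may communicate simultaneously.

**Definition 2 (algorithm).** Processor $i$ is given a permutation of the other $N$ labels. It goes through three phases and then stops:

1. it receives $i$ messages;
2. it sends its $N$ messages, in the order of its permutation;
3. it receives $N-i$ messages.

**Definition 3 (run).** At each step, every processor in its sending phase *offers* its next message. Every processor in a receiving phase accepts, among the offers addressed to it, the one whose sender has the lowest label. Accepted messages are transmitted in that step. All other offers are repeated at the next step.

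The priority rule is implicit in [1]. At step 2 of its Tables 4 and 5, for instance, processors 0 and 1 both address processor 2, and 0 is served. Some such rule is needed: with the opposite priority, the pipelined run for $N=3$ takes 11 steps instead of 9. Those tables can also be read as requiring each processor to receive from the others in increasing order of label. The proofs of Sects. 3 and 4 hold under that reading too.

**Definition 4 (length, utilization, efficiency).** The *length* $\lambda_N$ of a run is the step of its last transmission. A *slot* is a pair consisting of a processor and a step. It is *used* if the processor sends or receives in that step. The *average utilization* $\mu_N$ is the mean number of used slots per step, and the *efficiency* $\varepsilon_N$ is the fraction of the $(N+1)\lambda_N$ slots that are used.

A complete run transmits $N(N+1)$ messages, and each uses two slots. Hence, whatever the permutations,

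$$
\mu_N=\frac{2N(N+1)}{\lambda_N},\qquad \varepsilon_N=\frac{2N}{\lambda_N}. \tag{1}
$$

## 3 First Case: the Identity Permutation

Let processor $i$ address $0,\dots,i-1,i+1,\dots,N$, in this order.

**Proposition 1.** *For $N\ge1$ the run terminates, and*

$$
\lambda_N=\sum_{i=1}^{N}\bigl(1+\max(i,\,N+1-i)\bigr)=\tfrac34N^2+\tfrac54N+\tfrac12\lfloor N/2\rfloor .
$$

*Consequently $\mu_N\to 8/3$ and $\varepsilon_N\to0$.*

**Proof.** Say that the run is at *stage $i$* when the transmitted messages are exactly those sent by $0,\dots,i-1$, together with those from $i$ to $0,\dots,i-1$. Stage 0 is the start and stage $N$ is the end.

Count steps from stage $i-1$. The processors below $i-1$ have finished sending, and those above $i$ cannot begin before hearing from $i$. Processor $i-1$ serves $i,\dots,N$ in steps $1,\dots,N+1-i$. The first of these messages completes the first phase of processor $i$, which serves $0,\dots,i-2$ in steps $2,\dots,i$. The two sets of addressees are disjoint, so neither sender is delayed. The message from $i$ to $i-1$ is transmitted as soon as both series are over, at step $1+\max(i,N+1-i)$. The run is then at stage $i$.

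Adding these durations gives the sum. It equals $3m^2+3m$ for $N=2m$ and $3m^2+6m+2$ for $N=2m+1$, as does the closed form. The limits follow from (1). ∎

## 4 Second Case: the Algorithm of Pipelined Gossiping

Now let processor $i$ address $i+1,\dots,N,0,\dots,i-1$, so that its $k$-th message goes to $(i+k) \bmod (N+1)$. Table 1 shows an example.

| id \ step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| **0** | S₁ | S₂ | S₃ | S₄ | – | R₁ | R₂ | R₃ | R₄ | – | – | – |
| **1** | R₀ | ↷ | S₂ | S₃ | S₄ | S₀ | – | R₂ | R₃ | R₄ | – | – |
| **2** | – | R₀ | R₁ | ↷ | S₃ | S₄ | S₀ | S₁ | – | R₃ | R₄ | – |
| **3** | – | – | R₀ | R₁ | R₂ | ↷ | S₄ | S₀ | S₁ | S₂ | – | R₄ |
| **4** | – | – | – | R₀ | R₁ | R₂ | R₃ | ↷ | S₀ | S₁ | S₂ | S₃ |

*Table 1. The pipelined run for $N=4$. Here $S_j$ is a transmission to $j$, $R_j$ is a reception from $j$, ↷ is a refused offer, and a dash is any other unused slot.*

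**Proposition 2 (main theorem).** *For $N\ge2$, the $k$-th message of processor $i$ is transmitted at step $2i+k$. In particular the run terminates, and*

$$
\lambda_N=3N,\qquad \varepsilon_N=\tfrac23,\qquad \mu_N=\tfrac23(N+1).
$$

**Proof.** Call the $k$-th message of $i$ *due* at step $2i+k$. Thus the message from $i$ to $j$ is due at $i+j$ if $i<j$, and at $i+j+N+1$ if $i>j$. The messages involving a given processor $p$ are therefore due at the steps

$$
\underbrace{p,\ \dots,\ 2p-1}_{\text{from }0,\dots,p-1},\qquad
\underbrace{2p+1,\ \dots,\ 2p+N}_{\text{sent by }p},\qquad
\underbrace{2p+N+2,\ \dots,\ p+2N+1}_{\text{from }p+1,\dots,N}. \tag{2}
$$

This list is strictly increasing, and its three blocks match the three phases of $p$.

Suppose that the messages transmitted before step $t$ are exactly those due before $t$, as is the case for $t=1$. By (2), all messages due at $t$ are then on offer, and their addressees are distinct and in a receiving phase.

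Also by (2), processor $p$ is in its sending phase exactly when $2p\le t\le 2p+N$. So the only other possible offer is the first message of $p$, when $t=2p$. In that case $p\ge1$, and this message has the same addressee as the second message of $p-1$, which exists because $N\ge2$. The latter is due at $2(p-1)+2=t$, and it has priority.

Hence step $t$ transmits exactly the messages due at $t$, and by induction this holds at every step. The last message is due at $2N+N=3N$, and (1) gives $\varepsilon_N$ and $\mu_N$. ∎

The restriction $N\ge2$ is absent from the statements in [1], but it is necessary. Two processors exchange their messages in two steps, so $\lambda_1=2$ and $\varepsilon_1=1$, as the efficiency plot in [1] also shows.

The formula also explains why the numbers of used slots per step form a palindrome, as observed in [1]. The involution $(i,k)\mapsto(N-i,\,N+1-k)$ exchanges the messages of step $t$ with those of step $3N+1-t$.

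## 5 A Further Optimization

It is conjectured in [1, Sect. 8] that any way of rearranging the permutations has $\varepsilon_N\le 2/3$ for all sufficiently large $N$. The method of Sect. 4 gives a counterexample. Here it matters that a receive may accept any sender, as it does in Definition 3 and in the optimized runs of [1].

Let $N+1=2M$, and call $\{2a,2a+1\}$ *pair $a$*, for $0\le a<M$. Indices of addressed pairs are taken modulo $M$.

- Processor $2a$ keeps its pipelined order. It addresses $2a+1$, and then pairs $a+1,\dots,a+M-1$, even member first.
- Processor $2a+1$ addresses the same pairs, odd member first, and then $2a$.

This extends to every pair the pattern of the first two rows of Table 7 in [1].

**Proposition 3.** *For odd $N\ge5$, the run of Definition 3 with these permutations has $\lambda_N=3N-1$. Hence $\varepsilon_N=2N/(3N-1)>2/3$.*

**Proof.** For $1\le k<M$, call a message from pair $a$ to pair $a+k$ due at $4a+2k$ if its sender and addressee have the same parity, and at $4a+2k+1$ otherwise. Call the message from $2a$ to $2a+1$ due at $\max(1,4a)$, and the reverse message due at $4a+2M$. Each member of pair $a$ then has exactly one message due at each of the following steps:

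| Steps | Messages |
|---|---|
| $2a,\dots,4a-1$ | from lower pairs |
| $\max(1,4a)$ | from $2a$ to $2a+1$ |
| $4a+2,\dots,4a+2M-1$ | to the other pairs |
| $4a+2M$ | from $2a+1$ to $2a$ |
| $4a+2M+2,\dots,2a+4M-1$ | from higher pairs |

For both members, this list is strictly increasing and agrees with the phases and the sending order.

Suppose again that the messages transmitted before step $t$ are exactly those due before $t$. Those due at $t$ are then on offer to distinct addressees, all in a receiving phase. The only other possible offers occur when $t=4a+1$ with $a\ge1$, and go from pair $a$ to pair $a+1$. But both members of pair $a+1$ have a message from pair $a-1$ due at that step: take $k=2$, which is allowed since $M\ge3$. These messages have priority.

So every message is transmitted when due, the last at step $4(M-1)+2M=3N-1$. The efficiency follows from (1). ∎

## 6 Conclusions and Future Work

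For $N\ge2$, with the lowest-labelled sender served first, the whole pipelined run is described by the expression $2i+k$. Termination, the length $3N$ and the efficiency $2/3$ all follow from it. Its verification rests on one observation: the only message that a processor offers early loses to the second message of its predecessor.

The same reasoning shows that, when receives may accept any sender, one step can be saved for every odd $N\ge5$. The conjecture of [1] therefore fails as stated. The efficiency of our example still tends to $2/3$, so it does not contradict the weaker assertion that $\limsup\varepsilon_N\le2/3$ throughout the family. That assertion, and the exact minimum length for each $N$, are not addressed here.
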